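# Dominance in Probabilistic CP-Nets Beyond Trees: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which graph structures allow the probability of dominance in a binary probabilistic CP-net to be computed efficiently. For every class of graphs closed under taking minors and attaching leaves, the problem on nets of bounded indegree is either polynomial or #P-hard. The hard classes are those containing all cycles, all books or all triangle chains. In particular, one arc added to a polytree makes the problem #P-hard, and two arcs make ordinary dominance NP-complete, so bounded treewidth does not help. A parameter that does help is the size of the largest block of the moral graph. When it is bounded, dominance is polynomial although shortest worsening sequences need not be, and the probability of dominance has a fully polynomial approximation scheme.

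## 1 Introduction

A CP-net [Boutilier *et al.*, 2004] describes preferences by local rules attached to a directed graph. A probabilistic CP-net, or PCP-net, draws these rules independently at random. The central query is dominance: whether, or with what probability, one outcome is preferred to another. Bigot *et al.* [2013] gave a fixed-parameter algorithm for this probability on trees, and proposed to go beyond trees with a notion inspired by treewidth. Later work by Cornelio *et al.* [2021] gave a tractable approximation and assessed its accuracy experimentally.

There is reason to expect treewidth to be the right notion. It marks the boundary of tractability for query evaluation on probabilistic databases [Amarilli *et al.*, 2016]. Dominance in binary CP-nets is polynomial on polytrees of bounded indegree [Brafman and Domshlak, 2003; Boutilier *et al.*, 2004]. In planning, this extends to bounded treewidth if each variable changes value a bounded number of times [Brafman and Domshlak, 2006]; see also Bäckström *et al.* [2018]. The hardness results we know of leave the question open. They use graphs of unrestricted treewidth [Boutilier *et al.*, 2004; Bigot *et al.*, 2013; Lukasiewicz and Malizia, 2019], unbounded indegree and partial tables [Giménez and Jonsson, 2008], or planning variables with more than two values [Giménez and Jonsson, 2009]. The classification of causal graphs by Chen and Giménez [2010] likewise needs unbounded domains.

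We answer the question for binary variables and complete tables.

- We classify all graph classes closed under minors and attaching leaves, which include those defined by treewidth, feedback sets and circumference. Three families of graphs account for all hardness (Theorem 7).
- A single cycle makes the probability of dominance #P-hard, and two cycles make deterministic dominance NP-complete (Theorems 3 and 5).
- Dominance is fixed-parameter tractable in the size of the largest block of the moral graph. When this size is bounded, the probability has a deterministic approximation scheme, while its exact value is #P-hard (Theorems 1, 2 and 6).

Section 2 fixes notation. Section 3 gives the algorithms and Section 4 the hardness results. Section 5 combines them into the classification, and Section 6 concludes.

## 2 Background

**CP-nets** There are $n$ variables with domain $\{0,1\}$. The *structure* of a CP-net $N$ is an acyclic digraph, and $\mathsf{pa}(X)$ is the set of parents of $X$. For each assignment $u$ to $\mathsf{pa}(X)$, the table of $X$ gives its less preferred value $f_X(u)$. A *worsening flip* changes one variable $X$ from the other value to $f_X(u)$, where $u$ is the current assignment to its parents. For outcomes $o\ne o'$, the net *entails* $o\succ o'$ if some sequence of worsening flips leads from $o$ to $o'$. *Dominance* is the problem of deciding this.

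In a PCP-net $\mathcal N$, the entries $f_X(u)$ are independent random bits with given rational probabilities. We write $p_{\mathcal N}(o\succ o')$ for the probability that the resulting CP-net entails $o\succ o'$. All #P-hardness claims refer to polynomial-time Turing reductions.

**Counting flips** An *instant* is a position between flips in a sequence. A *pulse* of $X$ is a maximal stretch during which $X=1$. We write $c(X)$ for the number of flips of $X$.

The value of $f_X$ must change between any two flips of $X$. It must also change before the first flip if $X=f_X$ initially. Hence $c(X)\le 1+\sum_{Y\in\mathsf{pa}(X)}c(Y)$, and by induction $c(X)\le\Lambda$. Here $\Lambda\le 2^n$ is the largest number of directed paths, including the trivial one, that end at one variable.

We say that $X$ *copies* $Y$ if $\mathsf{pa}(X)=\{Y\}$ and $f_X=Y$. If both start at 0, then $c(Y)\ge c(X)$, strictly if they end with different values. Conversely, $X$ can follow any initial segment of the flips of $Y$.

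**Graphs** The *skeleton* of a structure is its underlying undirected graph. The *moral graph* also joins any two variables with a common child. A *block* is a maximal 2-connected subgraph, a bridge or an isolated vertex.

**Definition 1** (block-width). *The block-width $b$ of a net is the largest number of variables in a block of its moral graph.*

**Example 1.** *A polytree of indegree $d$ has block-width $d+1$. A string of diamonds, with arcs from $X_i$ to $Y_i,Y_i'$ and from these to $X_{i+1}$, has block-width 4 and exponentially many directed paths.*

**Definition 2** (admissible class). *A class of graphs is admissible if it is closed under taking minors and under attaching a new leaf to a vertex.*

A *book* consists of an edge and some common neighbours of its ends. A *triangle chain* consists of a path and, for each of its edges, a new common neighbour of the two ends. An *edge-decorated* (resp. *vertex-decorated*) *cycle* consists of a cycle and a triangle sharing exactly one edge (resp. one vertex). All these graphs have treewidth at most two.

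## 3 Efficient Dominance Testing

On polytrees, Brafman and Domshlak [2003] summarise a subnet by the number of times one variable can flip. We show that one number also suffices at each cut vertex of the moral graph. Splitting along blocks is classical in constraint satisfaction [Freuder, 1985]. The difficulty here is that the numbers may be exponential, and random.

### 3.1 Construction

The *clusters* are the blocks of the moral graph, together with the singleton $\{X\}$ for each parentless $X$. The *home* of $X$ is this singleton if $X$ has no parent, and otherwise the block containing $X$ and its parents. A cluster *owns* the variables whose home it is. Its other variables are its *inputs*. The incidence graph between clusters and variables is a forest with $O(n)$ nodes.

A *run* of a cluster $K$ is a sequence of flips from $o[K]$ to $o'[K]$ in which owned variables make worsening flips and inputs flip freely. Let $\mathsf{Runs}(K)$ be the set of count vectors of runs. Flipping an input twice in a row is always allowed, so $\mathsf{Runs}(K)$ is closed under adding 2 to the count of an input.

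**Proposition 1.** *There is a worsening sequence from $o$ to $o'$ with count vector $c$ if and only if $c[K]\in\mathsf{Runs}(K)$ for every cluster $K$.*

*Proof.* A worsening sequence restricts to a run of each cluster. Conversely, order the clusters so that each meets the union of the earlier ones in at most one variable $X$. Cut its run, and the sequence built so far, at the flips of $X$. They have equally many such flips, so we can identify these and concatenate the corresponding pieces. The final sequence restricts to the chosen run of each cluster. Every flip is worsening, as witnessed by the home of its variable. □

Root each tree of the forest at a variable. Let $C_X$ be the set of integers in $[0,\Lambda]$ with the parity of $o[X]\oplus o'[X]$. For a node $v$, let $X_v$ be $v$ itself if $v$ is a variable, and the parent of $v$ if $v$ is a cluster. Let $S_v$ be the set of values $c(X_v)$ over all vectors $c$ such that:

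- $c(Y)\in C_Y$ for $Y=X_v$ and for each variable $Y$ in the subtree of $v$;
- $c[K]\in\mathsf{Runs}(K)$ for each cluster $K$ in this subtree.

If the home of $X_v$ is outside the subtree, then $S_v$ is a final segment of $C_{X_v}$, and we put $\hat S_v=S_v$. Otherwise, let $\hat S_v$ be the downward closure of $S_v$ in $C_{X_v}$. In both cases the *score* $s_v=|\hat S_v|$ determines $\hat S_v$. By Proposition 1, $N$ entails $o\succ o'$ if and only if all roots have positive score.

**Proposition 2.** *The score of a node is a nondecreasing function of the scores of its children. For a cluster, this function depends on the tables of the variables it owns, and on no other table. It can be evaluated in time $g(b)\,n^{O(1)}$, for some computable $g$.*

*Proof.* For a variable $X$, the set $S_X$ is the intersection of $C_X$ with the sets of its children. Let $s$ be the least score of a child other than the home of $X$, or $|C_X|$ if there is none. If the home is not a child, then $s_X=s$. If it is a child with score $s'$, then $s_X=s'$ when $s+s'>|C_X|$, and $s_X=0$ otherwise.

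For a cluster $K$ with parent $X$,
$$S_K=\{c(X)\in C_X \mid c\in\mathsf{Runs}(K),\ c(Y)\in S_Y\text{ for every child }Y\}.$$
We may replace each $S_Y$ by $\hat S_Y$. If $K$ owns $Y$, the two sets are equal. If $Y$ is an input, its count can be raised from any element of $\hat S_Y$ to $\max S_Y$. This proves monotonicity.

It remains to find the least or greatest element of $S_K$. A run is a walk in a digraph with vertex set $\{0,1\}^K$ and at most $b2^b$ arcs. Enumerate the possible sets of arcs used, keeping those which, together with the vertex $o[K]$, form a weakly connected graph. By Euler's theorem, positive multiplicities on such a set come from a walk from $o[K]$ to $o'[K]$ exactly when they satisfy flow conservation. The counts are linear in the multiplicities, and each $\hat S_Y$ imposes bounds of $O(n)$ bits. We obtain integer programs with at most $b2^b$ variables. Their feasibility can be decided in time $g(b)\,n^{O(1)}$ [Lenstra, 1983], and binary search finds the extreme values. □

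### 3.2 The Deterministic Case

**Theorem 1.** *Dominance for CP-nets of block-width $b$ can be decided in time $g(b)\,n^{O(1)}$.*

*Proof.* Compute the scores bottom-up by Proposition 2. □

The algorithm never builds a worsening sequence. Section 4.5 shows that the shortest one can have length $2^{\Omega(\sqrt n)}$ for fixed $b$.

### 3.3 The Probabilistic Case

**Theorem 2.** *Let $\mathcal N$ have block-width $b$, and let $p=p_{\mathcal N}(o\succ o')$.*

1. *The value $p$ can be computed exactly in time $g(b)\,(\Lambda+1)^{O(b)}|\mathcal N|^{O(1)}$.*
2. *For $0<\varepsilon\le1$, a number in $[p,(1+\varepsilon)p]$ can be computed deterministically in time $g(b)\,(|\mathcal N|/\varepsilon)^{O(b)}$.*

*Proof.* Take the minima at variable nodes two at a time, and finish by taking the minimum over the roots in the same way. The computation then has $M=O(n)$ steps. Each step applies a nondecreasing function to at most $\max(b,2)$ scores, and may consult the tables owned by one cluster. These arguments depend on disjoint sets of tables, so they are independent. The distribution of the result is obtained by enumerating their joint values. Every probability is a multiple of $1/D$, where $D$ is the product of the denominators in the input. Scores take at most $\Lambda+2$ values, which proves the first claim.

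For the second claim we round distributions, as in approximation schemes for monotone dynamic programs and for counting knapsack solutions [Halman *et al.*, 2009; Gopalan *et al.*, 2011]. Let $\delta=\varepsilon/(2M)$. After each step, with result $s$, put $T(j)=\Pr[s\ge j]$. Group the values $j$ in the support according to $\lfloor\log_{1+\delta}(1/T(j))\rfloor$, and replace each value by the largest in its group. This multiplies every tail probability by a factor in $[1,1+\delta]$. Probabilities remain multiples of $1/D$, so at most $1+\log_{1+\delta}D$ values remain.

Suppose that the tail probabilities of one argument of a step are multiplied by factors in $[1,\gamma]$. The same then holds for its result. Indeed, once the other arguments are fixed, the event that the result is at least $j$ is a tail event of this argument. By induction, the final probability is multiplied by a factor in $[1,(1+\delta)^M]\subseteq[1,1+\varepsilon]$. □

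## 4 Hardness Results

### 4.1 Construction

Complete tables never forbid a flip of a parent. We can nevertheless impose arbitrary constraints on the parents of a variable, by requiring it to flip so often that no flip of a parent may be wasted.

**Definition 3** (system, schedule). *A system is an acyclic digraph without isolated vertices. Its sources are called free variables, and its other vertices monitors. Each free variable $X$ has a quota $q(X)\ge0$, and the quota of a monitor is the sum of those of its parents. Each monitor has an invariant, which is a set of assignments to its parents containing the all-zero one. A schedule is a sequence of flips from the all-zero assignment such that:*

1. *every free variable $X$ flips exactly $q(X)$ times;*
2. *every flip of a parent of a monitor $W$ is answered by one flip of $W$, before any parent of $W$ flips again, and $W$ flips at no other time;*
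3. *all invariants hold at all instants.*

**Proposition 3.** *By attaching at most one directed path to each vertex of a system, one obtains a CP-net and outcomes $o,o'$ such that $o\succ o'$ is entailed if and only if the system has a schedule. The construction is polynomial for bounded indegree and polynomially bounded quotas. Whether an assignment belongs to an invariant affects only the corresponding table entry.*

*Proof.* Let $o$ be all-zero. The paths resemble the quadratic-length example of Boutilier *et al.* [2004].

A free variable $X$ of quota 0 gets $f_X=0$ and target value 0. For quota $q\ge1$, make $X$ the end of a *supply path* $S_1\to\dots\to S_q=X$. Put $f_{S_1}=1$, $f_{S_j}=\neg S_{j-1}$ and $o'[S_j]=j\bmod 2$. Then $c(S_j)\le j$. All these bounds are attained if $S_j$ flips once initially and once after each flip of $S_{j-1}$.

For a monitor $W$ of quota $q$, let $f_W(u)$ be the parity of $u$ if $u$ is in the invariant, and the opposite value otherwise. Put $o'[W]=q\bmod2$. Attach a path $W=D_0\to\dots\to D_{q-1}$ of copies, with $o'[D_j]=(q-j)\bmod2$. Reaching these targets forces $c(W)\ge q$, and is possible when $c(W)=q$.

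Consider a worsening sequence from $o$ to $o'$. In topological order, each monitor satisfies
$$q(W)\le c(W)\le\#\{\text{changes of }f_W\}\le\sum_{Y\in\mathsf{pa}(W)}c(Y)\le q(W).$$
Equality holds throughout, so all quotas are met and every flip of a parent changes $f_W$. Such a flip also changes the parity, so it cannot leave the invariant. Finally, the changes of $f_W$ alternate with the flips of $W$. The sequence therefore restricts to a schedule.

Conversely, every answer in a schedule is a worsening flip, and the flips on the attached paths can be inserted as described. □

If some assignments are put into invariants independently with probability $1/2$, we thus obtain a PCP-net in which $p_{\mathcal N}(o\succ o')$ is the probability that a schedule exists.

A *private bit* of a monitor is a free variable with no other child, hence a leaf of the skeleton of the system. A private bit said to start at 1 stands for the negation of one that starts at 0. An invariant is the conjunction of the conditions we list for it. We use three devices made of private bits.

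**Locks** A lock on a parent $Y$ consists of two bits $\ell_0,\ell_1$, with the conditions $\ell_v=1\Rightarrow Y=v$. We call $Y$ *locked* if one of them is 1. It can flip only while unlocked.

**Licences** A licence consists of two bits $e_1,e_2$ of quota 1, in a monitor that has other private bits of quota 1. The pair $(e_1,e_2)=(0,1)$ is forbidden. The pair $(1,0)$ is allowed when all other parents have their final values, which their quotas determine. With probability $1/2$, it is also allowed when all other parents have their initial values. In that event, which concerns a single assignment, the licence is *granted*.

A granted licence lets us raise $e_1,e_2$ at the very start, and any licence lets us raise them at the very end. If it is not granted, $e_2$ stays 0 until all other private bits of quota 1 have flipped.

**Timers** Let *Low* and *High* be two incompatible conditions on the parents of a monitor, and let $\varphi:\{1,\dots,r\}\to\{0,\dots,6\}$ be nondecreasing. A timer for $\varphi$ has six bits of quota 1, whose sum is the *phase*. It also has seven *counters* $k_0,\dots,k_6$, where $k_j$ has quota $2|\varphi^{-1}(j)|$. Its conditions are that Low implies that all counters are 0, and that High in phase $j$ implies $k_j=1$.

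**Proposition 4.** *Suppose that Low holds at instants $\tau_0<\dots<\tau_r$ of a schedule, and that High holds at some instant of each round $(\tau_{t-1},\tau_t)$. Then the phase is $\varphi(t)$ at every High instant of round $t$.*

*Proof.* Choose any High instant in each round. The phases at these instants form a nondecreasing sequence of length $r$. Each occurrence of $j$ costs two flips of $k_j$, so $j$ occurs at most $|\varphi^{-1}(j)|$ times. These bounds sum to $r$, so the sequence is $\varphi$. □

To *operate* a timer in round $t$, set the phase to $\varphi(t)$ and raise $k_{\varphi(t)}$ before High first holds, and lower $k_{\varphi(t)}$ before Low holds again. Both are done at instants where neither condition holds. Unused phase bits are raised after the last round.

### 4.2 One Extra Arc

**Theorem 3.** *Computing $p_{\mathcal N}(o\succ o')$ is #P-hard for PCP-nets whose skeleton is a cycle with trees attached. This holds with indegree at most 31 and all probabilities in $\{0,\frac12,1\}$.*

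*Proof.* Counting independent sets in graphs of maximum degree 3 is #P-hard [Greenhill, 2000]. Take such a graph, with vertices $1,\dots,m$ and edges numbered $1,\dots,s$. Split $\{1,\dots,r\}$, where $r=2ms$, into consecutive intervals $I_1,\dots,I_s$ of length $2m$. Let $I_j^+$ be $I_j$ together with the first $m$ elements of $I_{j+1}$, if that interval exists. Call $t$ *bad* for vertex $i$ if $t\in I_j^+$ for some edge $j$ at $i$. The bad numbers form at most three intervals, so some nondecreasing $\varphi_i$ with values in $\{0,\dots,6\}$ is odd exactly on them.

The idea is that the whole cycle must agree on one number, and hence on an edge, whose two ends need licences.

*The system.* A free variable $P$ of quota $2r$ is the only parent of two unconstrained monitors $Y,Y'$. Free variables $X_0,\dots,X_m$ have quota $2r+2$. Monitors $W_0,\dots,W_{m+1}$, one for each consecutive pair, enforce
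$$Y\ge X_0\ge X_1\ge\dots\ge X_m\ge Y'.$$
The only cycle is $P,Y,W_0,X_0,W_1,\dots,X_m,W_{m+1},Y'$.

For $1\le i\le m$, the monitor $W_i$ sees the pair $X_{i-1}X_i$. Give it a licence, and a timer for $\varphi_i$ in which Low is the pair $00$ and High is $11$. Give it also 14 bits of quota 1, whose sum is its *stage*. With
$$(y_1,\dots,y_7)=(00,\,10,\,00,\,10,\,11,\,10,\,11),$$
we require the pair to be $y_j$ in stage $2j-1$, and $y_j$ or $y_{j+1}$ in stage $2j$ for $1\le j\le6$. Finally, stage 9 with an odd phase requires $e_2=1$. The indegree is $2+2+13+14=31$.

We claim that a schedule exists if and only if the licences of both ends of some edge are granted. The probability of dominance is then $1-\alpha/2^m$, where $\alpha$ is the number of independent sets.

*From a schedule to an edge.* Just before each flip of $P$, and at the end, we have $Y=Y'=P$, so every $X_i$ equals $P$. Let $\tau_0$ be the start and $\tau_r$ the end. For $0<t<r$, let $\tau_t$ be the instant just before flip number $2t+1$ of $P$. All $X_i$ are 0 at each $\tau_t$. Each round contains a *peak*, that is, an instant at which all $X_i$ are 1. Since $X_i$ has $r+1$ pulses, exactly one round $\rho_i$ contains two of them.

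Consider $W_i$ with $1\le i\le m$. Throughout stages 9 to 13 we have $X_{i-1}=1$, so these stages lie in one round. During them $X_i$ takes the values $1,0,1$, so this round is $\rho_i$. During stages 1 to 5, $X_{i-1}$ takes the values $0,1,0$ while $X_i=0$. The pulse of $X_{i-1}$ containing stage 3 thus contains no peak, and so lies in round $\rho_{i-1}$.

No peak occurs in stages 3 to 7, and no $\tau_t$ in stages 7 to 9. Hence no complete round fits between stages 3 and 9, and
$$\rho_{i-1}\le\rho_i\le\rho_{i-1}+1.$$
Let $\rho_0\in I_j$. Then every $\rho_i$ lies in $I_j^+$. If $i$ is an end of edge $j$, Proposition 4 shows that the phase of $W_i$ is odd in stage 9. So $e_2=1$ in that stage, and the licence is granted.

*From an edge to a schedule.* Suppose both ends of edge $j$ have granted licences. Let $t^*$ be the last element of $I_j$, which is bad for no other vertex. Use the granted licences at the start. In each round:

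1. raise $P$, and then $Y,X_0,\dots,X_m,Y'$ in this order;
2. lower $P$, and then $Y',X_m,\dots,X_0,Y$ in this order.

In round $t^*$, replace the raising of each $X_i$ by three consecutive flips. Each $W_i$ with $1\le i\le m$ then sees $y_1,\dots,y_7$, and goes through its stages. Timers are operated while the pair is $10$, and the $W_i$ answer every flip at once. The remaining licence bits are raised at the end. All quotas and invariants are respected. □

### 4.3 Books and Triangle Chains

In these graphs two variables can transmit a whole truth assignment. Passing an assignment along a chain is the strategy that Giménez and Jonsson [2009] use for multivalued planning. Here it must be done with binary variables and complete tables.

A *channel* is a pair $(A,B)$, where $A$ is a free variable of even quota $r$ and $B$ is a monitor with $A$ among its parents. In a schedule it *carries* the word $w\in\{0,1\}^r$, where $w_t$ is the value of $B$ when $A$ flips for the $t$-th time.

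A *reader* of the channel is a monitor with parents $A$ and $B$ and a lock on each. The lock bits of $A$ have quota $r$, and those of $B$ have quota $2r$. At least one of $A,B$ must be locked at all times, and initially only $A$ is. Low means that $B$ is unlocked, and High that $A$ is unlocked.

Let $\tau_0$ be the start, and $\tau_t$ the instant just before $B$ answers the $t$-th flip of $A$. Low holds at every $\tau_t$. Round $t$ contains exactly one flip of $A$, at which High holds and $B=w_t$.

A reader can *test a clause* whose $\ell\le3$ literals concern positions $t_1<\dots<t_\ell$ of the word. Give it a timer with $\varphi(t_j)=2j-1$ and $\varphi$ even elsewhere, a bit $z$ of quota $2(\ell-1)$, and optionally a licence. Require $z=0$ when Low holds. Require $z=1$ when High holds, the phase is $2j-1$, the value of $B$ falsifies the $j$-th literal, and (if there is a licence) $e_2=0$.

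Suppose the reader has no granted licence. By Proposition 4, each false literal costs two flips of $z$. Hence the word carried satisfies the clause.

To build schedules, say that a reader *rests* when only $A$ is locked. It *opens* by locking $B$, operating its timer, raising $z$ if required, and unlocking $A$. It *closes* by locking $A$, lowering the counter and $z$, and unlocking $B$.

Suppose that a reader opens and closes once around each flip of $A$, and that its clause is satisfied or its licence granted. Then it exceeds no quota. The spare flips of $z$ and of the lock on $B$ can be used up in consecutive pairs. For $z$ this is done during an opening. For $\ell_v$ it is done while resting with $B=v$, which happens for both values of $v$.

**Theorem 4.** *On nets of indegree at most 24 whose skeleton is a book with trees attached, dominance is NP-hard and its probability is #P-hard. The same holds for triangle chains with trees attached. Probabilities in $\{0,\frac12,1\}$ suffice.*

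*Proof.* Take $s$ clauses over $w_1,\dots,w_r$, some of them marked as optional. We build systems that have a schedule if and only if some word satisfies all clauses except the optional ones whose licence is granted.

This suffices. Without optional clauses, it is a reduction from 3-SAT. For counting, take a clause $w_a\vee w_{a'}$ for each edge $aa'$ of a graph, and an optional clause $\neg w_a$ for each vertex $a$. A schedule then exists exactly when the vertices with granted licences form a vertex cover. Counting vertex covers is the same as counting independent sets.

*Books.* Let $B$ be an unconstrained monitor whose parents are $A$ and a private bit $U$, both of quota $r$. Add one reader of $(A,B)$ for each clause. In any schedule, all readers test the same word.

Conversely, let $w$ be a suitable word. Use the granted licences first. For $t=1,\dots,r$, flip $U$ if needed to make $B=w_t$. Then open all readers, flip $A$, close all readers, and let $B$ answer. All other answers are immediate. Finally, use the remaining flips of $U$, then the remaining phase and licence bits.

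*Triangle chains.* Let $(A_0,B_0)$ be the channel just described, with private bit $U_0$. For $1\le i\le 2s$, let $B_i$ be a reader of $(A_{i-1},B_{i-1})$. Give it two more parents of quota $r$: a free variable $A_i$ and a private bit $U_i$. The reader $B_{2j-1}$ tests clause $j$, and the readers of even index test nothing. Apart from leaves, the skeleton consists of the triangles $B_{i-1}A_{i-1}B_i$. The indegree is at most 24, and quotas are $O(rs)$.

Let $\pi_i$ be the parity of the number of flips made so far by the parents of $B_i$. It is a function of their current values. Add to the invariant of $B_i$ the condition
$$A_{i-1}\ne A_i\ \Longrightarrow\ A_{i-1}=1,\quad B_{i-1}\text{ is locked},\quad \pi_i=B_{i-1}.\tag{1}$$

Consider a schedule in which channel $i-1$ carries $w$. At each instant $\tau_t$ of this channel, (1) gives $A_i=A_{i-1}=t\bmod2$. So $A_i$ flips in every round and, by its quota, exactly once. Between the flips of $A_{i-1}$ and $A_i$ in round $t$, the variable $B_{i-1}$ is locked, and $\pi_i=B_{i-1}=w_t$.

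For odd $t$, (1) makes $A_{i-1}$ flip first, so $\pi_i=w_t$ just before $A_i$ flips. For even $t$, it makes $A_i$ flip first, so $\pi_i=w_t$ just after. Now $B_i=\pi_i$ just before any flip of a parent of $B_i$. Hence channel $i$ carries $w$ with its even positions complemented. All channels of even index therefore carry the same word, and this word passes all tests.

Conversely, let $w$ be a suitable word. We define a procedure $\mathsf{Send}(i)$, called when the readers after $B_i$ are resting. For $i=2s$, it flips $A_i$ and lets $B_i$ answer. For $i<2s$, it proceeds as follows.

1. Open $B_{i+1}$, and flip $U_{i+1}$ if needed to make $\pi_{i+1}\ne B_i$.
2. In an odd round, flip $A_i$ and then call $\mathsf{Send}(i+1)$. In an even round, do these in the opposite order.
3. Close $B_{i+1}$, and let $B_i$ answer the flip of $A_i$.

Only the answer in step 3 is delayed, and no parent of $B_i$ flips while it is pending. Every other flip is answered at once by a cascade $B_j,B_{j+1},\dots,B_{2s}$. Such a cascade is allowed because the readers after $B_j$ are resting. Step 1 and the order in step 2 ensure (1).

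The schedule first uses the granted licences, from the last reader to the first. In round $t$ it flips $U_0$ if needed to make $B_0=w_t$, and calls $\mathsf{Send}(0)$. Pairs of spare flips are inserted as described above, each flip with its cascade. At the end, for $i=0,1,\dots,2s$ in turn, it uses up $U_i$ and the remaining phase and licence bits of $B_i$. □

### 4.4 Two Extra Arcs

The next reduction adapts the view of 3-Partition as keeping a stock within bounds [Kellerer *et al.*, 1998].

**Theorem 5.** *Dominance is NP-complete for CP-nets of indegree at most 8 whose skeleton is an edge-decorated cycle with trees attached. The same holds for vertex-decorated cycles.*

*Proof.* These skeletons have at most four paths between any two vertices. So $\Lambda\le4n$, and the problem is in NP.

For hardness, take positive integers $a_1,\dots,a_{3m}$, written in unary, with sum $m\beta$. It is NP-hard to decide whether they can be split into $m$ groups of sum $\beta$ [Garey and Johnson, 1979]. Put $\kappa=28m^2$.

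*The system.* A *burst monitor* of even size $a$ has a parent $X$, a private bit $U$ of quota $a-2$, and two private bits of quota 1. It requires $X=0$ when exactly one of these two bits is raised, and $U=0$ otherwise. Its *burst* is the stretch from the first to the last of its $a$ private flips. The burst contains no flip of $X$.

From a free variable $S$ of quota $\kappa m$, build two paths of monitors:
$$S\to L_1\to\dots\to L_{3m}=L,\qquad S\to R_1\to\dots\to R_m\to Z_1\to\dots\to Z_\kappa=Z.$$
Here $L_i$ is a burst monitor of size $\kappa a_i$, and each $R_j$ is a burst monitor of size $\kappa(2\beta+1)$. The $Z_i$ are unconstrained. Then $L$ has quota $Q=\kappa m(\beta+1)$, and $Z$ has quota $2Q$.

In the edge-decorated case let $V$ be $L$ itself. In the vertex-decorated case let $V$ be a new free variable of quota $Q$. Let $V'$ be an unconstrained monitor with single parent $V$. A last monitor $W$ has parents $L,Z,V,V'$. It has locks on $V$ and $V'$, both initially locked, with bits of quota $Q$. It requires:

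- $Z=0$ if $V$ is unlocked;
- $Z=1$ if $V'$ is unlocked;
- $L=V$ if $V=V'$.

*From a schedule to a partition.* Let $c$ count flips up to a given instant. The flips of $V$ and $V'$ alternate, and $Z$ flips between any two consecutive ones. So $Z$ has made at least $2c(V)-2$ flips, and has at least $2(Q-c(V))-1$ still to make. Also, $L=V$ just before each flip of $V$ and at the end. Since $L$ and $V$ have the same quota, $|c(L)-c(V)|\le1$. Together these give $|c(Z)-2c(L)|\le4$.

Let $\lambda$ and $\rho$ count the private flips made so far by the $L_i$ and by the $R_j$, respectively. Each monitor has at most one unanswered flip, so
$$0\le c(S)+\lambda-c(L)\le3m,\qquad 0\le c(S)+\rho-c(Z)\le m+\kappa.$$
Consequently $\rho-2\lambda-c(S)$ stays in an interval of length at most $\kappa+15m$.

In any stretch, a parent flips at most once more than its monitor. So $S$ flips at most $3m$ times during a burst. Merge overlapping bursts into maximal stretches. As there are $4m$ bursts, $S$ flips at most $12m^2$ times in each stretch. Suppose that a stretch contains $j$ bursts of the second path, and bursts of the first path whose numbers $a_i$ have sum $\sigma$. Then
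$$j\kappa(2\beta+1)-2\kappa\sigma\le\kappa+15m+12m^2<2\kappa,$$
so $2\sigma\ge2j\beta+j-1$. Hence $\sigma\ge j\beta$, strictly if $j\ge2$. Summing over the stretches gives $m\beta$ on both sides. So each stretch has $j\le1$ and $\sigma=j\beta$, which yields the partition.

*From a partition to a schedule.* View an unanswered flip on either path as a token held by the monitor that must answer it. Each monitor holds at most one token, and answering passes the token on. A *step* flips $V$ and $L$ (a single flip if they coincide), then $Z$, then $V'$, then $Z$. Each of $V,V'$ is unlocked only for its own flip, and $W$ answers at once. A step removes one token from the first path and two from the second.

Treat the groups in turn. For group $j$, perform its bursts on the first path one after another, concurrently with the burst of $R_j$, making $\kappa\beta$ steps. This leaves $\kappa$ tokens, which are stored on $Z_1,\dots,Z_\kappa$. Then flip $S$ a total of $\kappa$ times, making one step after each flip. No token now remains, and all variables on the paths are back at 0. After the last group, all quotas are met. □

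### 4.5 Bounded Block-Width

The approximation in Theorem 2 cannot be made exact in polynomial time unless FP = #P.

**Theorem 6.** *Computing $p_{\mathcal N}(o\succ o')$ is #P-hard for block-width at most 20. At this block-width, shortest worsening sequences can have length $2^{\Omega(\sqrt n)}$.*

*Proof.* All variables start at 0, and their target is 0 unless stated otherwise.

*Suppliers.* A *supplier* of even capacity $k$ is a net with an output variable that flips at most $k$ times, and exactly $k$ times in some sequence reaching the target. A supply path of two variables has capacity 2. A new variable whose table is the exclusive or of the outputs of two disjoint suppliers adds their capacities. The exclusive or of an output and a copy of it doubles the capacity. Capacity $k$ therefore needs $O(\log k)$ variables.

In the supply path $S_1\to S_2$, let $f_{S_2}(0)$ be a fair random bit $\xi$. Then $S_2$ can make one pulse if $\xi=1$, and none otherwise. Its conjunction with a supplier of capacity $k$ has capacity $\xi k$. For positive integers $a_i$ in binary, we thus obtain a supplier of polynomial size and capacity $8\sum_i a_i\xi_i$.

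*Consumers.* A *consumer* of even threshold $k$ is a net with an input that flips an even number of times. It can reach its target if and only if this number is at least $k$. The empty net has threshold 0. Inserting two successive copies of the input, with targets 1 and 0, raises the threshold by 2.

To pass from threshold $8K$ to $16K$, take a new input $U_0$ and a path of copies $U_0\to\dots\to U_{15}$. Let $G_0$ be the condition that all $U_j$ are 0, and $G_1$ the condition that $U_j=j\bmod2$ for all $j$. Going from $G_0$ to $G_1$ takes at least 16 flips of $U_0$, and 16 suffice. Going back takes none. Let $H$ be the output of a supplier of capacity $4K$. Add variables with
$$f_{P_0}=H\wedge G_0,\qquad f_{P_1}=H\wedge G_1,\qquad f_Z=H\vee(P_0\oplus P_1),$$
and let $Z$ be the input of the old consumer.

The value of $f_Z$ changes only when $H$ flips, or when some $P_i$ falls while $H=0$. This gives at most four changes per pulse of $H$. If $Z$ flips $8K$ times, then $H$ has $2K$ pulses and both $P_i$ fall after each. So $G_0$ and $G_1$ both occur during every pulse. Each of the $K$ consecutive pairs of pulses then contains a passage from $G_0$ to $G_1$, and $c(U_0)\ge16K$. Conversely, visiting $G_0,G_1$ in odd pulses and $G_1,G_0$ in even pulses gives $8K$ flips of $Z$ with $16K$ flips of $U_0$.

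Any threshold $8K$ is thus reached with $O(\log^2K)$ variables, and the largest block has 20 of them.

Feeding the random supplier into this consumer gives $p_{\mathcal N}(o\succ o')=\Pr[\sum_i a_i\xi_i\ge K]$. Computing this amounts to counting knapsack solutions, which is #P-hard (see Gopalan *et al.* [2011]). With a deterministic supplier of capacity $8K$, dominance holds and requires at least $8K=2^{\Omega(\sqrt n)}$ flips. □

## 5 Classification of Structures

**Theorem 7.** *Let $\mathcal G$ be an admissible class.*

1. *If $\mathcal G$ omits some cycle, some book and some triangle chain, then for every fixed $d$ the probability of dominance is computable in polynomial time on PCP-nets with skeleton in $\mathcal G$ and indegree at most $d$.*
2. *Otherwise it is #P-hard on such nets, already for $d=31$ and probabilities in $\{0,\frac12,1\}$.*

*Proof.* The second claim follows from Theorems 3 and 4. For the first, we bound $\Lambda$ and the block-width, and apply Theorem 2. Choose $t$ so that $\mathcal G$ omits the cycle of length $t$, the book with $t$ triangles and the chain of $t$ triangles. Until the last paragraph, blocks are those of the skeleton.

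For every $k$, each sufficiently large 2-connected graph contains a cycle of length $k$ or $K_{2,k}$ as a topological minor [Diestel, 2017, Proposition 9.4.2]. Contracting an edge of $K_{2,t+1}$ gives the book with $t$ triangles. So blocks have at most $s$ vertices, for a constant $s$.

A path uses edges from fewer than $t$ blocks that are 2-connected. Otherwise, take in each such block a cycle through the two vertices where the path enters and leaves it. Contracting these cycles to triangles, and the rest of the path to points, gives a chain of $t$ triangles. All paths between two given vertices traverse the same blocks, so there are at most $(s!)^t$ of them. Hence $\Lambda=O(n)$.

Say that two blocks are *linked at $X$* if each contains an arc into $X$. A block is linked to at most $sd$ others. In a shortest sequence of links between two blocks, consecutive links are at different vertices. So every inner block of the sequence has arcs into two different vertices, and is 2-connected. Moreover, the sequence follows a path of the block tree, so one path of the skeleton uses edges of all its inner blocks. There are thus fewer than $t$ inner blocks. Each connected class of the link relation therefore has at most $(sd+1)^t$ blocks.

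The incidence graph between these classes and the variables is a forest. Indeed, it arises from the incidence forest of blocks and variables by repeatedly identifying two nodes that have a common neighbour. Each variable lies in one class together with all its parents, so each edge of the moral graph lies in a class. Since the incidence graph is a forest, so does each cycle of the moral graph, and hence each of its blocks. The block-width is at most $s(sd+1)^t$. □

In particular, a bound on the treewidth, feedback vertex number, feedback edge number or circumference of the skeleton gives a hard class as soon as it admits a triangle. Using the treewidth of the moral graph instead does not help, since it is bounded whenever the treewidth of the skeleton and the indegree are.[^1]

For deterministic nets the classification is complete up to one case.

**Theorem 8.** *If an admissible class $\mathcal G$ contains all books, all triangle chains, all edge-decorated cycles or all vertex-decorated cycles, then dominance on $\mathcal G$ is NP-hard for indegree 24. Otherwise, for every fixed indegree, it reduces in polynomial time to dominance on connected skeletons with exactly one cycle.*

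*Proof.* The first claim follows from Theorems 4 and 5. For the second, treat each connected component separately. Suppose a component has a cycle $C$ and also another cycle.

If $C$ is not a whole block, some two of its vertices are joined by a third path, internally disjoint from $C$. Contracting the two shortest of the three paths to lengths 1 and 2 gives an edge-decorated cycle of length at least $|C|/2$. If $C$ is a block, contract the other cycle to a triangle, and a shortest path between the two cycles to a point. This gives a vertex-decorated cycle of length $|C|$.

In both cases $|C|$ is bounded by a constant depending on $\mathcal G$. Components with more than one cycle, like those with none, therefore omit a fixed cycle, book and triangle chain as minors. The proof of Theorem 7 applies to them. □

## 6 Conclusion

We classified the admissible graph classes on which the probability of dominance can be computed in polynomial time. Treewidth does not govern the problem: one cycle already gives #P-hardness, and two cycles make the deterministic problem NP-complete. Small blocks in the moral graph do give efficient algorithms, exact for CP-nets and approximate to any relative precision for PCP-nets. In that case two parts of the net interact only through the number of flips of one variable, and they do so monotonically.

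Two questions remain open. The first is the complexity of deterministic dominance on skeletons with exactly one cycle, the only case that Theorem 8 leaves undecided. The second concerns small indegrees. We did not optimise our constants, and more classes may be tractable when each variable has at most two or three parents.

[^1]: Theorem 4 of Bigot *et al.* [2013] asserts #P-hardness when each node has at most one outgoing edge and at most four parents. Such a net is a polytree of bounded indegree. The nets built in their proof have variables with several children, however, so their reduction does not conflict with Theorem 7.
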